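# A Short Proof of the FPTAS for Stochastic Network Design in Bidirected Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit stochastic network design in bidirected trees, with rewards of the product form $h_sh_t$ and a bounded number of actions per edge. Wu, Sheldon, and Zilberstein showed that rounded dynamic programming finds a $(1-\epsilon)$-optimal policy in time $O(n^8/\epsilon^6)$, assuming a binary tree and vertex weights of constant size. We give a simpler proof, based on one exchange lemma, for a variant of their algorithm. It needs neither assumption and gives a bound of $O(n^7\log^6 n/\epsilon^6)$ arithmetic operations. A separate short argument recovers their theorem for their unmodified algorithm, under their assumptions.

## 1 Introduction

In stochastic network design, a planner spends a budget on making edges more reliable, in order to maximize the expected weight of connected pairs of vertices. River networks are a natural example. Their edges are barriers, which a fish may pass with different probabilities upstream and downstream.

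Wu, Sheldon, and Zilberstein introduced rounded dynamic programming (RDP) for directed trees [2] and extended it to bidirected trees [1], where they proved that it is a fully polynomial-time approximation scheme (FPTAS). Related dynamic programs were later developed for robust design [3] and for multi-objective planning [4, 5]. The same objective on general graphs has been treated by integer programming [6]. We know of no later proof of the bidirected theorem.

The proof in [1] first makes the tree binary and summarizes each partial policy by three numbers. It bounds the accumulated rounding error in two of them, then uses these bounds in a term-by-term induction for the third. Finally it bounds table sizes in terms of subtree sizes and solves a recurrence for the running time.

Our proof never compares rounded values with true ones. The algorithm stores exact values and uses rounding only to decide which partial policies to discard. When it discards part of a good policy, we substitute the part that it kept. Each substitution loses at most an $\epsilon/n$ fraction of the total reward, and there are only $n-1$ substitutions. All tables obey the same size bound, so the running time is a simple product. The three-number summary is taken from [1]. Keeping one representative from each box of a geometric grid is the classical technique of trimming the state space, which goes back to Ibarra and Kim [7] and was systematized by Woeginger [8]. We use no theorem from these papers.

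Sections 2–4 define the problem and the algorithm, and Section 5 contains the proof. Because the theorem of [1] names a particular rounding scheme, Section 6 gives a short proof for that scheme as well. The main proof does not depend on Section 6.

## 2 Problem Definition

We are given a tree $\mathcal T=(V,E)$ with $n\ge2$ vertices, a weight (or *habitat*) $h_u\ge0$ for each vertex, a budget $b\ge 0$, and $\epsilon\in(0,1)$. Each edge $\{u,v\}$ has a set of actions, one of which is free. An action has a nonnegative cost and determines the passage probabilities $p_{uv}$ and $p_{vu}$. A *policy* $\pi$ chooses one action per edge, and it is *feasible* if its total cost is at most $b$.

Write $p_{s\rightsquigarrow t}$ for the product of the probabilities along the path from $s$ to $t$, with $p_{s\rightsquigarrow s}=1$. The policy is omitted from this notation when it is clear. The reward is

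$$z(\pi)=\sum_{s,t\in V}h_s\,p_{s\rightsquigarrow t}\,h_t ,$$

and $OPT$ is the largest reward of a feasible policy. As in [1], the number of actions per edge is bounded by a constant, and arithmetic operations, including floors and array accesses, take unit time.

If all habitats are zero, there is nothing to solve. Otherwise, rescaling them multiplies all rewards by a common factor, so in Sections 3–5 we take $\max_u h_u=n$. Then

$$\sum_{u\in V}h_u\;\le\; n^2\;\le\; z(\pi)\qquad\text{for every policy }\pi. \tag{1}$$

The second inequality comes from the term $s=t$ at a heaviest vertex.

## 3 Dynamic Programming Algorithm

Root the tree anywhere and process its edges one at a time from the bottom up, so that each edge comes after all edges below it. A *piece* is a connected component of the forest of processed edges. Initially the pieces are single vertices, and each step merges two of them.

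A piece $S$ consists of a top vertex $u$ and the entire subtrees of some of its children. Hence **every edge leaving $S$ is incident to $u$**.

A *subpolicy* $\sigma$ on $S$ chooses actions for the edges inside $S$. Its *tuple* consists of

$$\nu(\sigma)=\sum_{t\in S}p_{u\rightsquigarrow t}h_t,\qquad \mu(\sigma)=\sum_{s\in S}h_sp_{s\rightsquigarrow u},\qquad z(\sigma)=\sum_{s,t\in S}h_sp_{s\rightsquigarrow t}h_t .$$

By (1), all three lie in $[0,n^4]$. A single vertex has the tuple $(h_u,h_u,h_u^2)$.

Suppose we process the edge from $u$ to its child $v$. Take a subpolicy on the piece of $u$, a subpolicy on the piece of $v$, and an action on $\{u,v\}$. If the subpolicies have tuples $(\nu_1,\mu_1,z_1)$ and $(\nu_2,\mu_2,z_2)$, splitting paths at the new edge shows that the combination has the tuple

$$\big(\nu_1+p_{uv}\nu_2,\quad \mu_1+p_{vu}\mu_2,\quad z_1+z_2+\mu_1p_{uv}\nu_2+\mu_2p_{vu}\nu_1\big). \tag{2}$$

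Keeping all combinations would solve the problem exactly, but with exponentially long lists.

## 4 Rounded Dynamic Programming

Let $m=\lceil 4n/\epsilon\rceil$. Cut each of the intervals $[0,1),[1,2),[2,4),[4,8),\dots$ into $m$ equal half-open *cells*. The cell containing $x$ has length at most $\max(1,x)/m$, so

$$x-x'\le\frac{1+x}{m}\qquad\text{whenever $x$ and $x'$ share a cell.} \tag{3}$$

A *box* is a product of three cells. The algorithm keeps a list of subpolicies for each piece.

1. Give each single vertex a list containing only the empty subpolicy.
2. To process an edge, form all *candidates* consisting of one entry from each of the two lists and one action on the edge. Compute their costs, and compute their exact tuples by (2). For each box that contains the tuple of a candidate, keep one cheapest such candidate. These form the list of the merged piece.
3. Return a feasible policy of largest reward from the final list.

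## 5 Theoretical Analysis

**Theorem 1.** *For every tree and all nonnegative habitats, with a bounded number of actions per edge, the algorithm of Section 4 is an FPTAS. It returns a feasible policy of reward at least $(1-\epsilon)OPT$ in time $O(n^7\log^6 n/\epsilon^6)$, and hence in time $O(n^8/\epsilon^6)$.*

**Approximation Guarantee** Subpolicies in the same box are nearly interchangeable, whatever is done in the rest of the tree.

**Lemma 1.** *Let $\sigma$ be the restriction of a policy $\pi$ to a piece $S$. Let $\pi'$ be obtained by replacing $\sigma$ with a subpolicy whose tuple is in the same box. Then $z(\pi')\ge(1-\epsilon/n)\,z(\pi)$.*

*Proof.* Let $u$ be the top of $S$. A path with exactly one end in $S$ passes through $u$, and a path with neither end in $S$ uses no edge inside $S$. Therefore

$$z(\pi)=z(\sigma)+\alpha\,\mu(\sigma)+\beta\,\nu(\sigma)+\gamma ,$$

where $\alpha=\sum_{t\notin S}p_{u\rightsquigarrow t}h_t$, $\beta=\sum_{s\notin S}h_sp_{s\rightsquigarrow u}$, and $\gamma$ is the reward of the pairs outside $S$. These three numbers are nonnegative and do not depend on $\sigma$. By (1), each of $1,\alpha,\beta$ is at most $z(\pi)$. Applying (3) to each coordinate gives

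$$z(\pi)-z(\pi')\le\frac{(1+z(\sigma))+\alpha(1+\mu(\sigma))+\beta(1+\nu(\sigma))}{m}\le\frac{z(\pi)+1+\alpha+\beta}{m}\le\frac{4z(\pi)}m\le\frac{\epsilon}{n}z(\pi).\qquad\square$$

Start with an optimal policy $\pi$ and modify it as the algorithm runs, so that *its restriction to each current piece is on that piece's list*. This holds initially. When two pieces merge, the restriction of $\pi$ to the new piece is one of the candidates. Replace it with the candidate kept for its box. The other pieces are unaffected, the cost does not increase, and by Lemma 1 at most an $\epsilon/n$ fraction of the reward is lost.

After the $n-1$ merges, $\pi$ is a feasible policy on the final list, with reward at least $(1-\epsilon/n)^{n-1}OPT\ge(1-\epsilon)OPT$. The returned policy is at least as good.

**Runtime Analysis** Only $O(m\log n)$ cells meet $[0,n^4]$, so each list fits in an array of size $M=O((n\log n/\epsilon)^3)$. A merge examines $O(M^2)$ candidates. Each takes constant time: an entry stores only its tuple, its cost, its last action, and two back pointers, and cells are located using a precomputed table of $\lfloor\log_2 i\rfloor$ for $1\le i\le n^4$. The total time is $O(nM^2)=O(n^7\log^6n/\epsilon^6)$.

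For rational input, the time is also polynomial in the bit model. Costs are sums of input costs. Each tuple coordinate is at most $n^4$ and is an integer multiple of $1/D^2$, where $D$ is the product of the denominators of all probabilities and rescaled habitats. This proves Theorem 1. $\square$

## 6 The Original Rounding Scheme

The algorithm of [1] handles all children of a vertex at once and passes rounded tuples up the tree. In this section habitats are not rescaled.

Let $\mathcal T_u$ be the subtree rooted at $u$, and let $n_u$ be its number of vertices. Fix the actions on the edges from $u$ to its children $v$, and let $x=(\nu_v,\mu_v,z_v)_v$ be the tuples of their subtrees. Splitting paths at $u$ shows that the tuple of $\mathcal T_u$ is $F_u(h_u,x)$, where $F_u(h,x)$ has the coordinates

$$h+\sum_v p_{uv}\nu_v,\qquad h+\sum_v p_{vu}\mu_v,\qquad h^2+\sum_v\big(z_v+hp_{uv}\nu_v+hp_{vu}\mu_v\big)+\sum_{v\ne w}\mu_vp_{vu}p_{uw}\nu_w .$$

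The last sum is over ordered pairs of children. These are recurrences (2)–(4) of [1], expanded so that no subtraction remains.

Put $\delta=\epsilon/3$. The original RDP defines the *rounded tuple* at $u$ by applying $F_u(h_u,\cdot)$ to the children's rounded tuples and rounding the coordinates down to multiples of $\delta h_u$, $\delta h_u$, and $\delta h_u^2$. It tries all combinations of children's entries and actions, and keeps a cheapest subpolicy for each rounded tuple that arises. It returns a feasible root entry whose third rounded coordinate $\hat z$ is largest.

**Theorem 2** (Wu, Sheldon, and Zilberstein [1]). *Suppose that every vertex has at most two children, the habitats lie between two positive constants, and the number of actions per edge is bounded. Then the original RDP returns a feasible policy of reward at least $(1-\epsilon)OPT$ in time $O(n^8/\epsilon^6)$.*

The first two hypotheses are Assumptions 1 and 2 of [1], with the second in the two-sided form made explicit in [3]. The proof treats rounding as a perturbation of the input, in the manner of backward error analysis [9]. It also uses the folklore count of pairs by lowest common ancestor.

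*Proof.* Let $\lambda=1-\delta$. For $x\ge0$, replacing $h_u$ by $\lambda h_u$ lowers the coordinates of $F_u$ by at least $\delta h_u$, $\delta h_u$, and $(1-\lambda^2)h_u^2\ge\delta h_u^2$. Rounding removes no more than this, so coordinatewise

$$F_u(\lambda h_u,x)\;\le\;\operatorname{round}F_u(h_u,x)\;\le\;F_u(h_u,x).$$

Since $F_u$ is nondecreasing in $x\ge0$, induction from the leaves places every rounded tuple of a policy between its true tuples for the habitats $\lambda h$ and $h$. The reward is homogeneous of degree two in the habitats, so $\lambda^2z(\pi)\le\hat z(\pi)\le z(\pi)$.

Costs add, and a subpolicy affects the rounded tuples above it only through its own rounded tuple. Thus every policy is matched by a root entry with the same $\hat z$ and no greater cost. For the output $\pi'$ and an optimal policy $\pi^*$, we get

$$z(\pi')\ge\hat z(\pi')\ge\hat z(\pi^*)\ge\lambda^2OPT\ge(1-\epsilon)OPT.$$

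The coordinates at $u$ are $O(n_u)$, $O(n_u)$, and $O(n_u^2)$, and the grid steps are $\Omega(\epsilon)$. So the table at $u$ has size $O(n_u^4/\epsilon^3)$, and a vertex with children $v,w$ examines $O((n_vn_w)^4/\epsilon^6)$ combinations. The product $n_vn_w$ counts pairs of vertices with one member in $\mathcal T_v$ and one in $\mathcal T_w$. A pair is counted only at its lowest common ancestor. Summing over the vertices with two children therefore gives

$$\sum(n_vn_w)^4\le\Big(\sum n_vn_w\Big)^4\le n^8 .$$

The remaining vertices and the initialization of all tables take time $O(n^5/\epsilon^3)$. $\square$

## 7 Conclusion

A piece of the tree affects the total reward only through three numbers, and it does so affinely with nonnegative coefficients. This allows one exchange lemma to replace the error propagation of [1], and it removes the restrictions on degrees and habitats. The two restrictions interact in the original analysis, because making a tree binary divides a vertex's habitat among many copies, which can destroy the constant lower bound. Theorem 1 covers such trees directly. We make no claim about practical performance.

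## References

[1] X. Wu, D. Sheldon, and S. Zilberstein. Stochastic network design in bidirected trees. In *Advances in Neural Information Processing Systems 27*, pages 882–890, 2014.

[2] X. Wu, D. Sheldon, and S. Zilberstein. Rounded dynamic programming for tree-structured stochastic network design. In *Proceedings of AAAI*, pages 479–485, 2014.

[3] X. Wu, A. Kumar, D. Sheldon, and S. Zilberstein. Robust optimization for tree-structured stochastic network design. In *Proceedings of AAAI*, 2017. arXiv:1612.00104.

[4] X. Wu, J. Gomes-Selman, Q. Shi, Y. Xue, R. García-Villacorta, E. Anderson, S. Sethi, S. Steinschneider, A. Flecker, and C. P. Gomes. Efficiently approximating the Pareto frontier: Hydropower dam placement in the Amazon basin. In *Proceedings of AAAI*, 2018.

[5] Q. Shi, J. M. Gomes-Selman, R. García-Villacorta, S. Sethi, A. S. Flecker, and C. P. Gomes. Efficiently optimizing for dendritic connectivity on tree-structured networks in a multi-objective framework. In *Proceedings of ACM COMPASS*, 2018.

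[6] F. Hamonic, C. Albert, B. Couëtoux, and Y. Vaxès. Optimizing the ecological connectivity of landscapes with generalized flow models and preprocessing. arXiv:2109.06622, 2021.

[7] O. H. Ibarra and C. E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM*, 22(4):463–468, 1975.

[8] G. J. Woeginger. When does a dynamic programming formulation guarantee the existence of a fully polynomial time approximation scheme (FPTAS)? *INFORMS Journal on Computing*, 12(1):57–74, 2000.

[9] J. H. Wilkinson. *Rounding Errors in Algebraic Processes*. Prentice-Hall, 1963.
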